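# The Sample Complexity of Qualitative Reinforcement Learning at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who cannot supply transition probabilities can often say which of two events is more likely. We determine how much exploration such comparisons leave to the agent. We study finite episodic tasks with horizon $H$ and total reward at most one. Each action has at most $m$ ordered, observable outcomes, whose consequences are known and whose probabilities are not. The expert's comparisons, assumed correct, form a partial order of width $w$ on the tail events of these outcomes. In the worst case over sufficiently large tasks, and up to logarithmic factors, the number of episodes needed to find an $\varepsilon$-optimal policy is

$$\frac{w\sqrt H}{\varepsilon^3}+\frac{w\min\{H,\;w^{1/3}H^{2/3}\}}{\varepsilon}\quad\text{if } m=2,\qquad\qquad \frac{m^2wH^2}{\varepsilon^3}\quad\text{if } m\ge3 .$$

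The upper bounds are attained in polynomial time. They depend only polylogarithmically on the numbers of states and actions, and they do not require monotone values or policies. The case $w=1$ settles the worst-case sample complexity of controlling a known finite system driven by a scalar force that has an unknown law and is observed through a quantized sensor.

## 1. Introduction

A fully specified Markov Decision Process (MDP) can be solved without experiments, while an unspecified one may force the agent to try every action in every state. Most knowledge lies between these extremes. A driver does not know the probability of skidding on a given bend, but knows that it rises with speed.

Epshteyn and DeJong (2006) proposed expressing such knowledge as stochastic dominance constraints. Their experiments used a car whose mechanics are known and whose engine force has an unknown distribution. The constraints let the agent act well in states that it had never visited. They did not quantify how much exploration is saved.

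This paper gives the worst-case answer, up to logarithms, in all parameters at once. The number of states is replaced by the width $w$, the size of the largest set of events no two of which the expert can compare. The dependence on the horizon has three notable features.

- **The horizon has a polynomial cost.** Tabular MDPs can be learned with a number of episodes that is polynomial in the number of states and polylogarithmic in $H$. An agent that uses comparisons to avoid paying for the states must pay for the horizon.
- **A third outcome changes the exponent.** At $H=1$, tasks with two and with three outcomes both cost about $w/\varepsilon^3$ episodes. At horizon $H$ and small $\varepsilon$, this is multiplied by $\sqrt H$ in the first case and by $H^2$ in the second. For a fixed number of outcomes, strengthening first-order dominance to hazard-rate dominance restores the smaller exponent.
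- **Costs are not additive.** With two outcomes, fixed accuracy and $w\le H$, the cost is $w^{4/3}H^{2/3}$. Thus $w$ unrelated rankings cost more than $w$ times as much as one.

The main obstacle is that an optimistic agent can creep along a long ranking. Each failure refutes one situation, and the next situation still looks perfect. Our agent instead treats whole intervals of the ranking as single situations, although this is sometimes wrong. It records how wrong each interval could have been, and halves the interval when the total exceeds a budget. The resulting model need not be optimistic in any given episode, but the error that grouping causes at each event is small on average over episodes.

Section 2 reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 develop the estimation procedure and the learning algorithms. Section 6 constructs domains on which they cannot be improved, and Section 7 concludes.

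## 2. Related Work

Jiang and Powell (2015) prove convergence of approximate dynamic programming when the value function is monotone. Chatterjee and Sen (2021) obtain optimal regret for contextual bandits with monotone rewards. Zhang et al. (2025) bound regret by the width of an order on policies that describes which policies reveal information about which others. Our order is on probabilities, and the values can be arbitrary.

A known system with unknown noise is an exogenous MDP. Wan et al. (2024) determine its minimax regret in terms of an effective dimension, which for a quantized force can grow with the number of sensor thresholds. Agarwal et al. (2024) and Zhuo and Nagarajan (2026) learn stochastic optimization problems whose optimal value is monotone in the unknown distributions. The power $\varepsilon^{-3}$, and the idea behind our simplest lower bound, come from posted pricing (Kleinberg & Leighton, 2003).

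Jiang and Agarwal (2018) asked whether long horizons make learning harder when total reward is bounded. Up to logarithms they do not, for tabular MDPs (Wang et al., 2020; Zhang et al., 2021) and for linear mixtures (Zhou & Gu, 2022). Those bounds are polynomial in the number of states or parameters. Bounds through the eluder dimension (Russo & Van Roy, 2013) grow with the length of a ranking, and Dann et al. (2020) meet a similar obstacle with directed feedback graphs. The general methods of Foster et al. (2021) and Liu et al. (2023) lose polynomial factors in $H$, and so do not identify the exponents above.

Several of our ingredients are familiar. The confidence envelopes follow Dümbgen (2003). Rewarding uncertainty goes back to R-max (Brafman & Tennenholtz, 2002) and is the basis of reward-free exploration (Jin et al., 2020). Adaptive partitions appear in Sinclair et al. (2019), who assume Lipschitz values. Budgeting errors that the agent cannot observe recalls apple tasting (Helmbold et al., 2000). Parts (a) and (b) of Lemma 3.4 are discrete forms of classical Hellinger-process estimates (Jacod & Shiryaev, 2003).

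## 3. Preliminaries

**Definition 3.1.** A *task* has a finite set of states, at most $N$ state-action pairs, and a known initial distribution. Each pair $z$ is labeled with a *situation* $x(z)$, and labels may repeat. Executing $z$ produces an observed *outcome* $o\in\{0,\dots,m-1\}$, drawn afresh from an unknown law $P(\cdot\mid x(z))$. The reward and the distribution of the next state are known functions of $(z,o)$. Every path ends within $H$ steps, and its rewards are nonnegative with sum at most one. We call $P$ the *world*.

**Definition 3.2.** For $1\le b<m$, the *event* $e=(x,b)$ has probability $p(e)=P(o\ge b\mid x)$. A *theory* is a known partial order $\preceq$ on events. A world is *consistent* with it if $e\preceq e'$ implies $p(e)\le p(e')$. The *width* of the theory is the size of its largest antichain.

By Dilworth's theorem (Dilworth, 1950), a partial order of width $w$ is a union of $w$ disjoint chains. These can be found by bipartite matching. Two examples are of particular interest.

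*Dominance.* The expert orders the situations, with width $w$, and asserts that higher situations have stochastically larger outcomes. This is a theory of width at most $(m-1)w$.

*An unknown force.* A real force is drawn at each step from an arbitrary unknown law. Each situation divides the line into at most $m$ known intervals, and the outcome is the interval containing the force. This is the model in Section 6 of Epshteyn and DeJong (2006), without their assumption of a positive density. The events are nested half-lines, so the width is one. Conversely, take any total order on events with $(x,b+1)\preceq(x,b)$. Placing thresholds on the line in the corresponding order realizes every consistent world.

Let $K^*$ be the least $K$ with the following property. For every task with parameters $m,H,N$ and every theory of width at most $w$, some agent uses $K$ episodes and, in every consistent world, returns an $\varepsilon$-optimal policy with probability at least $3/4$.

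The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of the logarithms of the parameters, including $N$. The symbol $\lesssim$ hides absolute constants. Put

$$G=\min\{H,\;w^{1/3}H^{2/3}\}.$$

**Theorem 3.3.** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $N$ at least a fixed polynomial in $m,w,H,1/\varepsilon$,*

$$K^*=\tilde\Theta\Big(\frac{w\sqrt H}{\varepsilon^3}+\frac{wG}{\varepsilon}\Big)\ \text{ if } m=2,\qquad K^*=\tilde\Theta\Big(\frac{m^2wH^2}{\varepsilon^3}\Big)\ \text{ if } m\ge3 .$$

*The upper bounds hold for every $N$ and are attained in time polynomial in $N,m,w,H,1/\varepsilon$.*

Running times count real arithmetic and elementary functions at unit cost. The upper bounds are Theorems 5.1 and 5.4. The lower bounds are Propositions 6.2–6.4.

We represent a probability $p$ by its *angle* $\varphi=\arcsin\sqrt p$, and note that $|p-p'|\le|\varphi-\varphi'|$. Write $\mathrm{TV}$ for total variation distance, and let $D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities $\mathrm{TV}^2\le D\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. Since $Q\le2P+2(\sqrt Q-\sqrt P)^2$,

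$$\mathbb E_Q\,g\le2\,\mathbb E_P\,g+2D(P,Q)\qquad\text{for } 0\le g\le1. \tag{1}$$

**Lemma 3.4.** *Let $m=2$. Let $P,Q$ be the laws of the path under one policy and two assignments of outcome probabilities, which may depend on the history. Let $S$ be the sum along the path of the squared differences of their angles.*

*(a) $D(P,Q)\lesssim\mathbb E_P\min\{1,S\}$.*

*(b) $\mathrm{TV}(P,Q)\lesssim\mathbb E_P\min\{1,\sqrt S\}$.*

*(c) Suppose all outcome probabilities lie in $(0,1)$, and let $W$ be the sum of the squared differences of their log-odds. If $\Lambda\ge1$ and $g\in[0,1]$ vanishes when $W>1/\Lambda$, then $\mathbb E_P\,g\le 3\,\mathbb E_Q\,g+\exp(-\Lambda)$.*

*Proof.* (a) Let $R$ use the average of the two outcome laws at each step. For one step,

$$\mathrm{KL}\big(p\,\|\,\tfrac{p+q}2\big)\le\sum\frac{(p-q)^2}{2(p+q)}\le D(p,q),$$

and $D(p,q)$ is at most the squared difference of angles. The chain rule gives

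$$D(P,Q)\le2\,\mathrm{KL}(P\|R)+2\,\mathrm{KL}(Q\|R)\le2\,\mathbb E_PS+2\,\mathbb E_QS .$$

If $S\le1/8$ always, then (1) gives $\mathbb E_QS\le2\,\mathbb E_PS+D(P,Q)/4$. Hence $D(P,Q)\le12\,\mathbb E_PS$.

In general, let $Q'$ follow $Q$ while the running sum, including the current step, is at most $1/8$, and follow $P$ afterwards. Then $D(P,Q')\le12\,\mathbb E_P\min\{S,1/8\}$. Also

$$\mathrm{TV}(Q,Q')\le Q'(S>1/8)\le2P(S>1/8)+2D(P,Q').$$

These two bounds prove (a).

(b) Let $R^j$ follow $P$ while the running sum is at most $4^{-j}$, and $Q$ afterwards. Then $\mathrm{TV}(P,R^0)\le P(S>1)$, and $R^j=Q$ for large $j$. Both $R^j$ and $R^{j+1}$ follow $P$ until the sum exceeds $4^{-j-1}$. After that, their squared angle differences total at most $4^{-j}$. By (a), applied conditionally,

$$\mathrm{TV}(R^j,R^{j+1})\lesssim2^{-j}P(\sqrt S>2^{-j-1}).$$

Summing over $j$ proves (b).

(c) Let $Z=\ln(dP/dQ)$. At a step with log-odds difference $\nu$, the increment of $Z$ has range $|\nu|$ and conditional mean at most $\nu^2/8$ under $P$. By Hoeffding's lemma, $\mathbb E_P\exp(\lambda Z-(\lambda+\lambda^2)W/8)\le1$ for $\lambda>0$. Taking $\lambda=4\Lambda$ gives $P(Z>1,\ W\le1/\Lambda)\le\exp(-\Lambda)$. On $\{Z\le1\}$ the likelihood ratio is below 3. ∎

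## 4. Qualitative Estimation

Discard the situations that the task does not use, and divide the remaining events into at most $w$ chains. Write $\varphi(e)$ for the true angle of an event.

Our algorithms consist of *runs*, each of which starts with no data. Let $T$ be $mH$ times the total number of episodes in all runs.

A step *visits* an interval $I$ of a chain if its situation has an event in $I$. At each visit, record whether the lowest such event occurred. Let $n_I$ be the number of visits so far, and let $a_I$ be the angle of the recorded frequency.

**Lemma 4.1.** *For some $L=O(\log(mNT))$, with probability at least $1-1/T$, every interval with $n_I>0$ satisfies at all times*

$$\varphi(\min I)-\sqrt{L/n_I}\le a_I\le\varphi(\max I)+\sqrt{L/n_I}.$$

*Proof.* Let $Y$ be the number of recorded occurrences, and let $\mu$ be the sum of their conditional probabilities. The process $\exp(\lambda Y-(e^\lambda-1)\mu)$ is a supermartingale. Apply its maximal inequality with $\lambda=\pm2^{-j}$, $0\le j\le\lceil\log_2T\rceil$, and take a union bound over intervals and runs. For some $L'=O(\log(mNT))$ with $L'\ge1$, we obtain $|Y-\mu|\le|\lambda|\mu+L'/|\lambda|$ for all these $\lambda$.

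The best choice of $\lambda$ gives $|\sqrt Y-\sqrt\mu|\le3\sqrt{L'}$. The same holds for non-occurrences. The angles of $Y/n_I$ and $\mu/n_I$ therefore differ by $O(\sqrt{L'/n_I})$. Finally, $\mu/n_I$ lies between $p(\min I)$ and $p(\max I)$. ∎

We call the conclusion of Lemma 4.1 the *good event*.

Let $\mathrm{lo}_t(e)$ be the maximum of $0$ and all the values $a_I-\sqrt{L/n_I}$ computed at the ends of episodes before $t$, over intervals of the chain of $e$ with $\max I\preceq e$. Let $\mathrm{up}_t(e)$ be the minimum of $\pi/2$ and all the values $a_I+\sqrt{L/n_I}$ with $\min I\succeq e$. Both envelopes increase along each chain and tighten with time. On the good event they enclose $\varphi$.

Each chain is partitioned into intervals called *cells*. A cell $c$ has least event $c^-$ and greatest event $c^+$. The agent estimates every angle in $c$ by $\mathrm{up}_t(c^-)$.

Fix a function $\Psi$ on $[0,\pi/2]$ such that $\Psi(y)-y$ is nondecreasing, and put $B=\Psi(\pi/2)-\Psi(0)$. We will always have $B=\tilde O(1)$. Define the *doubt* and the *spread* of a cell by

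$$\beta_t(c)=|\mathrm{up}_t(c^-)-\mathrm{lo}_t(c^+)|,$$

$$s_t(c)=\Psi(\mathrm{up}_t(c^+))-\Psi(\mathrm{up}_t(c^-))+\Psi(\mathrm{lo}_t(c^+))-\Psi(\mathrm{lo}_t(c^-)).$$

Visiting a cell controls its doubt. Spread need not fall with visits, but it telescopes: the spreads in one chain total at most $2B$. Figure 1 uses this to decide when to split.

```
RUN(k, K)
1. make each chain one cell, with account 0
2. for t = 1, ..., K
3.    choose a policy π_t and execute it for one episode
4.    add s_t(c) to the account of every current cell c
5.    halve every cell whose account is at least K/k
6.    update the envelopes
7.    while some cell with two or more events has lo(c+) − up(c−) > 1/k
8.       halve it
New cells have account 0. Halving is by number of events.
```
*Figure 1. Qualitative estimation by budgeted splitting.*

For a cell $c$ containing events of a situation $x$, put

$$\mathrm{err}_t(x,c)=\max_{(x,b)\in c}|\varphi(x,b)-\mathrm{up}_t(c^-)|.$$

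Let $\beta_t(x)$, $s_t(x)$ and $\mathrm{err}_t(x)$ be the sums of the corresponding quantities over the distinct current cells that contain events of $x$. Set

$$d=\lceil\log_2(mN)\rceil,\qquad\sigma=d(1+2B)/k .$$

**Lemma 4.2.** *Let $K\ge k$. On the good event, the following hold whatever policies are chosen.*

*(a) At most $\tilde O(wk)$ cells are created.*

*(b) No account exceeds $\sigma K$, and $\sum_ts_t(x)\le(m-1)\sigma K$ for every $x$.*

*(c) $\mathrm{err}_t(x)\le\beta_t(x)+s_t(x)$.*

*(d) After excluding $\tilde O(wk)$ episodes, the sum of $\beta_t(c)^2+\mathrm{err}_t(x,c)^2$ over all visits to current cells is $\tilde O(wk+mHK/k^2)$.*

*Proof.* (a) The accounts receive at most $2BwK$ in total, so line 5 makes at most $2Bwk$ splits. A cell split in line 8 has $\varphi(c^+)-\varphi(c^-)>1/k$. Each chain has at most $2k$ such cells at each of the $d$ depths of its halving tree.

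(b) An account never exceeds $K/k+2B\le\sigma K/d$. Each event passes through at most $d$ cells that are not singletons, and singletons have spread zero.

(c) For $e\in c$ we have $\varphi(e)-\mathrm{up}_t(c^-)\le\mathrm{up}_t(c^+)-\mathrm{up}_t(c^-)\le s_t(c)$. In the other direction, $\mathrm{up}_t(c^-)-\varphi(e)\le\beta_t(c)+\mathrm{lo}_t(c^+)-\mathrm{lo}_t(c^-)\le\beta_t(c)+s_t(c)$.

(d) Exclude each episode that is the last in the life of some cell. Also exclude each episode that visits a current cell $c$ and at least doubles $n_c$, including from zero. By (a), this excludes $\tilde O(wk)$ episodes.

Every current cell satisfies $\mathrm{lo}_t(c^+)-\mathrm{up}_t(c^-)\le1/k$. Taking $I=c$ in the envelopes gives $\mathrm{up}_t(c^-)-\mathrm{lo}_t(c^+)\le2\sqrt{L/n_c}$. So if the $j$-th visit to $c$ falls in a remaining episode, it has $\beta_t(c)^2\le k^{-2}+8L/j$. There are at most $mHK$ visits to current cells, which gives the bound for $\beta$.

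Now let $t'$ be the last episode of $c$, and put $v=\mathrm{up}_{t'}(c^-)$. For $t\le t'$ in the life of $c$,

$$v\le\mathrm{up}_t(c^-)\le\mathrm{lo}_{t'}(c^+)+\beta_t(c)\le v+1/k+\beta_t(c).$$

Suppose that $j$ visits before episode $t'$ involve an event of $c$ with angle at least $y$. The events of $c$ with angle at least $y$ form an interval, so Lemma 4.1 gives $\mathrm{lo}_{t'}(c^+)\ge y-2\sqrt{L/j}$. Hence $y\le v+1/k+2\sqrt{L/j}$. Symmetrically, if $j$ visits involve an angle at most $y$, then $y\ge v-2\sqrt{L/j}$.

Over any $n$ of these visits, the squared largest deviations from $v$ therefore total $O(n/k^2+L\log T)$. Combining this with the display and summing over cells proves (d). ∎

The estimates must still be turned into outcome laws. For a law $q$ on outcomes, let

$$E(q)=\sum_c\ \max_{(x,b)\in c}\big|q(o\ge b)-\sin^2\mathrm{up}_t(c^-)\big|,$$

where $c$ ranges over the cells containing events of $x$. Let $\hat P_t(\cdot\mid x)$ minimize $E$. This is a linear program. For $m=2$ its solution has angle $\hat\varphi_t(x)=\mathrm{up}_t(c^-)$.

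**Lemma 4.3.** $\mathrm{TV}(\hat P_t(\cdot\mid x),P(\cdot\mid x))\le4\,\mathrm{err}_t(x)$.

*Proof.* Call an outcome $b$ *covered* if one cell contains events $(x,i)$ and $(x,j)$ with $i\le b<j$. Under any law $q$, the covered outcomes have total mass at most $2E(q)$.

If $b$ is not covered, then $(x,b)$ has the largest index among the events of $x$ in its cell. Likewise $(x,b+1)$ has the smallest index in its cell. The mass of $b$ is the difference of these two tail probabilities, where the tails at $0$ and $m$ are constants. Each cell is used at most twice in this way.

It follows that any two laws satisfy $\|q-q'\|_1\le4E(q)+4E(q')$. Finally, $E(\hat P_t)\le E(P)\le\mathrm{err}_t(x)$. ∎

## 5. Qualitative RL

For a nonnegative function $g$ of situations and a path through situations $x_1,x_2,\dots$, write

$$\langle g\rangle=\min\Big\{1,\sum_hg(x_h)\Big\}.$$

Our first algorithm makes one run, with $\Psi(y)=y$. It gives a bonus for doubt and none for spread. Working backwards from value zero at terminal states, let $f_t(z,o)$ be the reward plus the expected value of $V_t$ at the next state, and set

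$$Q_t(z)=\min\Big\{\max_of_t(z,o),\ \hat P_tf_t(z)+4\beta_t(x(z))\Big\}.$$

Here $\hat P_tf_t$ is the expectation over the outcome, and $V_t$ is the maximum of $Q_t$ over actions. All these quantities lie in $[0,1]$, because none exceeds the largest remaining return. The policy $\pi_t$ is greedy for $Q_t$.

**Theorem 5.1.** *With $k=\lceil(mHK/w)^{1/3}\rceil$, the expected regret over $K$ episodes is*

$$\mathbb E\sum_t(V^*-V^{\pi_t})=\tilde O\big(w^{1/3}(mHK)^{2/3}\big).$$

*Consequently $K^*=\tilde O(m^2wH^2/\varepsilon^3)$.*

*Proof.* Here $T=mHK$. We may assume $w^{1/3}T^{2/3}<K$, which implies $w\le T$ and $k\le K$. On the good event, Lemmas 4.2(c) and 4.3 give

$$-4s_t\le Q_t-Pf_t\le4(\beta_t+\mathrm{err}_t).$$

Let $\bar V_t$ be the mean of $V_t$ under the initial distribution. Telescoping the left inequality along an optimal policy gives $V^*-\bar V_t\le4\,\mathbb E^{\pi^*}\sum_hs_t(x_h)$. The law of this path does not depend on $t$. By Lemma 4.2(b), the sum over $t$ is at most $4\sigma T$.

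Next, telescope the right inequality along $\pi_t$. Stop just before the running sum of $\beta_t+\mathrm{err}_t$ would exceed one, and bound the remaining difference of values by one. This gives

$$\bar V_t-V^{\pi_t}\le5\,\mathbb E^{\pi_t}\langle\beta_t+\mathrm{err}_t\rangle .$$

The expectation on the right is the conditional mean of the quantity realized in episode $t$. Lemma 4.2(d) and the Cauchy–Schwarz inequality bound its expected sum over $t$ by $\tilde O(wk+\sqrt{Twk}+T/k)$. Failure of the good event adds $O(1)$. Substituting $k$ proves the regret bound.

For the last claim, return one of the policies $\pi_t$ uniformly at random and apply Markov's inequality. ∎

For the rest of this section $m=2$, and we identify each situation with its single event. Put $\eta=\varepsilon/H$, $\Lambda=\ln(1/\varepsilon)\ge1$, and

$$\Psi(y)=y+\ln\frac{\sin^2y+\eta}{\cos^2y+\eta}.$$

Spread now controls differences of smoothed log-odds as well as differences of angles.

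The algorithm in Figure 2 first learns a rough model, which it uses to navigate. It then refines the estimates at each scale $\rho$. An objective of the form $\mathbb E[1-\exp(-\sum_hg(x_h))]$ can be maximized by backward induction. Its maximizer also maximizes $\mathbb E\langle g\rangle$ to within a factor of two.

```
BINARY-LEARN(ε)
1. k ← least integer ≥ √(H/ε) for which σ ≤ 1/(4B(d+Λ)G)
2. RUN(k, ⌈wk/ε⌉), where π_t maximizes E[1 − exp(−Σ_h β_t(x_h)²)]
      in the current model φ̂_t
3. φ°(x) ← φ̂_t(x), for the t that minimizes β_t(x) + s_t(x)
4. for ρ = 1, 1/2, 1/4, ... while ρ ≥ ε
5.    k ← ⌈√(H/(ερ))⌉
6.    RUN(k, ⌈wk/(ερ)⌉), where π_t maximizes E[1 − exp(−Σ_h β_t(x_h)²/ρ²)]
         in the fixed model φ°
7. for each x, take the estimate with least β_t(x) + s_t(x) over all runs
8. return an optimal policy of the resulting model
```
*Figure 2. Learning with two outcomes.*

For a given run, let $\omega(x)=\min_t(\beta_t(x)+s_t(x))$. By Lemma 4.2(c), this bounds the error of the run's selected estimate at $x$. The next two lemmas hold on the good event. The first says that a path which is still uncertain at the end was attractive in most episodes.

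**Lemma 5.2.** *For every path and every $\rho>0$, at least three quarters of the episodes $t$ satisfy*

$$\langle\omega^2/\rho^2\rangle\le8\langle\beta_t^2/\rho^2\rangle+256H\sigma^2/\rho^2 .$$

*Proof.* Steps with $\omega(x_h)\le16\sigma$ contribute at most the last term. Give every other step weight $\omega(x_h)^2$, and call it *spoiled* in episode $t$ if $s_t(x_h)>\omega(x_h)/2$.

By Lemma 4.2(b), each such step is spoiled in at most one eighth of the episodes. By Markov's inequality, at most half of the weight is spoiled in at least three quarters of the episodes. An unspoiled step has $\beta_t(x_h)\ge\omega(x_h)/2$. ∎

The second lemma is the source of the exponent $2/3$. For $x$ in a current cell $c$, let $\tilde\varphi_t(x)$ be the point nearest to $\varphi(x)$ on the segment between $\mathrm{up}_t(c^-)$ and $\mathrm{lo}_t(c^+)$. Then $|\tilde\varphi_t-\hat\varphi_t|\le\beta_t$. Put

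$$\nu_t(x)=|\Psi(\varphi(x))-\Psi(\tilde\varphi_t(x))|.$$

This measures the part of the error for which the agent gives no bonus.

**Lemma 5.3.** *In the first run, for every path, at least three quarters of the episodes satisfy $\sum_h\nu_t(x_h)^2\le1/\Lambda$.*

*Proof.* If $\varphi(x)$ lies above the segment, then $\varphi(c^-)\le\mathrm{up}_t(c^-)\le\tilde\varphi_t(x)\le\varphi(x)\le\varphi(c^+)\le\mathrm{up}_t(c^+)$. The case where it lies below is symmetric. Hence

$$\nu_t(x)\le\min\{s_t(c),\ \Psi(\varphi(c^+))-\Psi(\varphi(c^-))\}.$$

Fix $\Delta>0$. The second entry of this minimum exceeds $\Delta$ for at most $wdB/\Delta$ cells of the halving trees. Each of these cells has $s_t(c)>\Delta$ in at most $\sigma K/\Delta$ episodes. So the fraction of episodes in which $\nu_t$ exceeds $\Delta$ anywhere is at most $wdB\sigma/\Delta^2$.

In the other episodes, $\sum_h\nu_t(x_h)^2\le\Delta\sum_hs_t(x_h)$. The average of the right side over $t$ is at most $\Delta H\sigma$. The fraction of episodes violating the claim is therefore at most

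$$\sigma\big(wdB/\Delta^2+\Lambda H\Delta\big).$$

Take $\Delta=(w/H)^{1/3}$. Alternatively take $\Delta=B$, in which case the first term can be omitted because $\nu_t\le B$. The better choice gives at most $\sigma B(d+\Lambda)G\le1/4$. ∎

**Theorem 5.4.** *For $m=2$, the algorithm of Figure 2 uses $\tilde O(w\sqrt H/\varepsilon^3+wG/\varepsilon)$ episodes. Its final model $\hat P$ satisfies*

$$\mathbb E\max_\pi\mathrm{TV}(P^\pi,\hat P^\pi)=\tilde O(\varepsilon),$$

*where $P^\pi$ is the law of the path under $\pi$. Consequently $K^*=\tilde O(w\sqrt H/\varepsilon^3+wG/\varepsilon)$.*

*Proof.* The first run has $k=\tilde O(G+\sqrt{H/\varepsilon})$. The run at scale $\rho$ uses $O(w\sqrt H(\varepsilon\rho)^{-3/2})$ episodes. Summing gives the episode count.

Below, $\mathbb E^\pi_\varphi$ denotes expectation over a path with angles $\varphi$, and $\operatorname{avg}_t$ averages over the episodes of a run. We argue on the good event. Its failure adds $O(1/T)=O(\varepsilon)$ to each expectation.

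*The first run.* Let $J_t=\max_\pi\mathbb E^\pi_{\hat\varphi_t}\langle\beta_t^2\rangle$. The choice of $\pi_t$, inequality (1) and Lemma 3.4(a) give

$$J_t\lesssim\mathbb E^{\pi_t}_\varphi\big[\langle\beta_t^2\rangle+\langle\mathrm{err}_t^2\rangle\big].$$

By Lemma 4.2(d),

$$\mathbb E\operatorname{avg}_tJ_t=\tilde O(wk/K+H/k^2+\varepsilon)=\tilde O(\varepsilon). \tag{2}$$

Let $g_t=\langle\beta_t^2\rangle\,\mathbf 1\{\sum_h\nu_t(x_h)^2\le1/\Lambda\}$. For each path, at least half of the episodes satisfy the conclusions of both Lemma 5.2 and Lemma 5.3. Hence, on every path,

$$\langle\omega^2\rangle\le16\operatorname{avg}_tg_t+256H\sigma^2. \tag{3}$$

Replacing each probability $p$ by $(p+\eta)/(1+2\eta)$ changes a path law by at most $H\eta=\varepsilon$ in total variation. After this replacement, the log-odds of $\varphi$ and $\tilde\varphi_t$ differ by at most $\nu_t$. Lemma 3.4(c) therefore gives, for every $\pi$,

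$$\mathbb E^\pi_\varphi\,g_t\le3\,\mathbb E^\pi_{\tilde\varphi_t}\langle\beta_t^2\rangle+5\varepsilon\lesssim J_t+\varepsilon .$$

The last step uses (1), Lemma 3.4(a) with expectation taken under $\hat\varphi_t$, and $|\tilde\varphi_t-\hat\varphi_t|\le\beta_t$. Put $\xi=\max_\pi\mathbb E^\pi_\varphi\langle\omega^2\rangle$. Together with (2) and (3), the last display shows that $\mathbb E\,\xi=\tilde O(\varepsilon)$.

*The later runs.* The error of $\varphi^\circ$ is at most the first run's $\omega$. By (1) and Lemma 3.4(a), for any policy and any $g\in[0,1]$, the expectations of $g$ under $\varphi$ and $\varphi^\circ$ are each at most twice the other plus $O(\xi)$. In the run at scale $\rho$, every $\pi$ therefore satisfies

$$\mathbb E^\pi_\varphi\langle\beta_t^2/\rho^2\rangle\lesssim\mathbb E^{\pi_t}_\varphi\langle\beta_t^2/\rho^2\rangle+\xi .$$

Average over $t$. Apply Lemma 5.2 on the left and Lemma 4.2(d) on the right. Writing $\omega_\rho$ for this run's $\omega$, we obtain

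$$\mathbb E\max_\pi\mathbb E^\pi_\varphi\langle\omega_\rho^2/\rho^2\rangle=\tilde O\Big(\frac{wk}{K\rho^2}+\frac H{k^2\rho^2}+\varepsilon\Big)=\tilde O(\varepsilon/\rho). \tag{4}$$

*Combining the scales.* The error of the final model is at most $\omega_\rho$ for every $\rho$. If $S$ is its squared error summed along a path, then

$$\min\{1,\sqrt S\}\le2\varepsilon+2\sum_\rho\rho\,\mathbf 1\{S\ge\rho^2\}\le2\varepsilon+2\sum_\rho\rho\,\langle\omega_\rho^2/\rho^2\rangle .$$

Lemma 3.4(b) and (4) give the bound on total variation.

The returned policy loses at most $2\max_\pi\mathrm{TV}(P^\pi,\hat P^\pi)$. Dividing $\varepsilon$ by a polylogarithmic factor and applying Markov's inequality gives the bound on $K^*$. ∎

## 6. Hard Domains

We give three families of tasks. Each has polynomial size and uses $w$ disjoint chains. Throughout, $\varepsilon$ is at most a sufficiently small absolute constant. In the first two families, the only decision is the initial choice of an *arm*.

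**Lemma 6.1.** *Suppose a task has $M\ge2$ arms and consistent worlds $P^0,\dots,P^M$, and that in world $i\ge1$ arm $i$ beats every other arm by more than $2\varepsilon$. Let $P^i_j$ be the law of an episode on arm $j$ in world $i$. If $\sum_i\mathrm{KL}(P^0_j\|P^i_j)\le\kappa$ for every $j$, then $K^*\ge M/(8\kappa)$.*

*Proof.* Let $A_i$ be the event that the returned policy chooses arm $i$ with probability above $1/2$. These events are disjoint, and success in world $i$ requires $A_i$. By the chain rule, the divergence of the whole experiment from world $0$ to world $i$ averages at most $K\kappa/M$ over $i$. Pinsker's and Jensen's inequalities give $3/4\le1/M+\sqrt{K\kappa/(2M)}$. ∎

**Proposition 6.2.** *For $m=2$, $K^*\gtrsim w\sqrt H/\varepsilon^3$.*

*Proof.* Let $n=\lfloor\sqrt H/(C\varepsilon)\rfloor$ for a large constant $C$, and let $\gamma=1/(2n)$. In world $0$, each chain has $n$ situations with success probabilities $p_j=1/4+j\gamma$, $0\le j<n$. Each alternative world raises one of these $wn$ probabilities by $\gamma$, which preserves the order.

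An arm repeats one situation $H$ times and counts the successes. The derivative in $p$ of $\Pr(\mathrm{Bin}(H,p)>a)$ is $H\Pr(\mathrm{Bin}(H-1,p)=a)$. For $a=\lfloor(H-1)p_j\rfloor$, Stirling's formula shows that this is $\gtrsim\sqrt H$ on $[p_j,p_j+\gamma]$, because $\gamma\sqrt H\le1$. For large $C$, the alternative therefore raises the probability of the event $A$ that the count exceeds $a$ by more than $4\varepsilon$.

Pay $(\mathbf 1_A+1-P^0(A))/2$ at the end. Unchanged arms have value $1/2$, and the changed arm has value above $1/2+2\varepsilon$. Apply Lemma 6.1 with $M=wn$ and $\kappa\lesssim H\gamma^2\lesssim\varepsilon^2$. ∎

With three outcomes, a rare outcome can hide between two common ones. Its presence in one situation then barely affects what is observed in the others.

**Proposition 6.3.** *For $m\ge3$, $K^*\gtrsim m^2wH^2/\varepsilon^3$. For dominance on $w$ chains of situations, the number of episodes needed is $\gtrsim m^3wH^2/\varepsilon^3$.*

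*Proof.* Let $r=\lfloor(m-1)/2\rfloor$, and use only the outcomes $0,\dots,2r$. For $0\le b\le r+1$ put

$$c_b=\frac{2\min\{b,\,r+1-b\}}{r+1},\qquad q_b(y)=1-\frac b{r+1}+yc_b .$$

Let $\gamma=8\varepsilon/(rH)$, which is at most $1/(4(r+1))$. For $0\le y\le y'\le1/4$ with $y'-y\le\gamma$, define a law $Q(y,y')$ by

$$Q(o\ge2b)=q_b(y),\qquad Q(o\ge2b-1)=q_b(y').$$

The odd outcome $2b-1$ has mass $(y'-y)c_b$. Every even outcome has mass at least $1/(4(r+1))$. Note also that $\sum_bc_b\ge r/2$.

Put $y_{\max}=1/(4(r+1))$. Take $w$ sequences of situations. Each has $\lfloor y_{\max}/\gamma\rfloor$ consecutive groups of $\lceil r/\gamma\rceil$ situations. In world $0$, group $j\ge0$ has law $Q(y,y)$ with $y=j\gamma$. The alternative associated with a situation in this group changes its law to $Q(y,y+\gamma)$. It also changes all later situations of the same group to $Q(y+\gamma,y+\gamma)$.

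Order the events of each sequence by decreasing $b$, then by position in the sequence, and then with $(x,2b)$ before $(x,2b-1)$. Put any events of the unused outcome first. All our worlds respect this total order, because $q_{b+1}(y_{\max})\le q_b(0)$. The width is therefore $w$.

An arm repeats one situation $H$ times, and pays one if an odd outcome ever occurs. In an alternative world the associated arm has value at least $1-\exp(-4\varepsilon)>2\varepsilon$. All other arms have value zero.

The likelihood ratio of $Q(y,y)$ to $Q(y,y+\gamma)$ is at most $1+O(r\gamma)$, so their divergence is $O(r\gamma)$. The masses of $Q(y,y)$ and $Q(y+\gamma,y+\gamma)$ differ by at most $2\gamma/(r+1)$ each, so the $\chi^2$ bound gives divergence $O(\gamma^2)$. Hence

$$\kappa\lesssim H\big(r\gamma+\lceil r/\gamma\rceil\gamma^2\big)\lesssim\varepsilon .$$

There are $M\gtrsim wry_{\max}/\gamma^2\gtrsim wr^2H^2/\varepsilon^2$ arms, and Lemma 6.1 proves the first claim.

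Dominance does not compare events with different indices, so it allows $y_{\max}=1/4$. This multiplies $M$ by a factor of order $r$. ∎

The last family is a combination lock. It forces the agent to examine each part of a ranking from the bottom, which prevents binary search.

**Proposition 6.4.** *For $m=2$, $K^*\gtrsim wG/(\varepsilon\log(2wH))$.*

*Proof.* Divide each chain into $n$ consecutive *tracks*, giving $M=wn$ tracks in all. We choose $n$ at the end. Assume for now that $M\ge32$ and that $J$ is an integer with $1\le J\le M/2$.

Each track has positions $0,\dots,J$. On track $j$ of a chain, $0\le j<n$, a position is either *low*, with success probability $1/4+j/(2n)$, or *high*, with probability larger by $1/(2n)$. Choose distinct tracks $j_1,\dots,j_J$ uniformly at random from all $M$. On track $j_i$, the positions from $i$ upwards are high. All other positions are low. Every such world is consistent.

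An episode enters the lock with probability $4\varepsilon$ and otherwise ends at once. At stage $i$, the agent chooses a track. The task then tries each of positions $i-1$ and $i$ of that track

$$R=\lceil8n^2\ln(16M^3)\rceil$$

times, and classifies each position by the nearer of its two possible probabilities. The episode continues only if the verdicts are low and high, respectively. Passing all $J$ stages pays one.

By Hoeffding's inequality, a verdict is wrong with probability at most $1/(16M^3)$. The optimal value is therefore at least $3\varepsilon$. An $\varepsilon$-optimal policy must open the lock with probability at least $1/2$ given entry. After learning, execute the returned policy once with entry guaranteed. For a successful agent, this opens the lock with probability at least $3/8$.

Consider an idealized lock whose verdicts are always right. The agent cannot reach stage $i+1$ without finding $j_i$. The laws of all observations at stages before $i$ are determined by $j_1,\dots,j_{i-1}$. A trial at stage $i$ reveals only whether the chosen track is $j_i$. Until it is found, $j_i$ is therefore uniform among the untried candidates, of which there are initially at least $M/2$.

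It follows that $j_i$ is found after fewer than $\lfloor M/32\rfloor$ failures at stage $i$ with probability at most $1/16$. With probability at least $7/8$, this happens for fewer than half of the stages. In that case, opening the lock requires at least $JM/128$ earlier entries, since each failure ends an episode.

Suppose $K<JM/(8192\varepsilon)$. By Markov's inequality, there are that many entries with probability at most $1/16$. Within the first $\lceil JM/128\rceil$ entries, the real and idealized locks differ with probability at most $1/16$. The lock thus opens with probability at most $1/4$, a contradiction. Hence $K^*\gtrsim JM/\varepsilon$.

It remains to choose the parameters. Set

$$H'=\frac H{18\ln(16w^3H^3)},\qquad n=\big\lceil(H'/w)^{1/3}\big\rceil,\qquad J=\big\lfloor\min\{H'/n^2,\ M/2\}\big\rfloor .$$

Then $2RJ\le H$. If $M\ge32$ and $J\ge1$, we have $JM\gtrsim w\min\{H',w^{1/3}H'^{2/3}\}$, as required. Otherwise $H'$ is bounded by an absolute constant, and the claim follows from Proposition 6.2. ∎

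This completes the proof of Theorem 3.3. We record its consequences for particular kinds of knowledge.

Say that an order on situations is a *hazard-rate* order if $P(o\ge b\mid x)=g_1(x)\cdots g_b(x)$, where each $g_b$ is nondecreasing with values in $[0,1]$. This strengthens first-order dominance (Shaked & Shanthikumar, 1994).

**Corollary 6.5.** *For $\varepsilon\le\varepsilon_0$, the following hold in the worst case over tasks whose size limit $N$ is at least a fixed polynomial in the other parameters.*

*(a) One unknown force costs $\tilde\Theta(\sqrt H/\varepsilon^3+H^{2/3}/\varepsilon)$ episodes if $m=2$, and $\tilde\Theta(m^2H^2/\varepsilon^3)$ if $m\ge3$.*

*(b) For $m\ge3$, first-order dominance on situations of width $w$ costs $\tilde\Theta(m^3wH^2/\varepsilon^3)$ episodes.*

*(c) For each fixed $m$, hazard-rate dominance of width $w$ costs $\tilde\Theta(w\sqrt H/\varepsilon^3+wG/\varepsilon)$ episodes.*

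*(d) For $m\ge3$ and theories of width $w$, the minimax expected regret over $K$ episodes is $\tilde\Theta(\min\{K,\ w^{1/3}(mHK)^{2/3}\})$.*

*Proof.* (a) Take $w=1$. Each hard theory above is then a total order that a force realizes.

(b) Apply Theorem 5.1 with width $(m-1)w$, and the second part of Proposition 6.3.

(c) Replace each step by the questions "is $o\ge1$?", "is $o\ge2$?", and so on, stopping at the first negative answer. The answers have conditional probabilities $g_1(x),g_2(x),\dots$. This is an equivalent two-outcome task with horizon $(m-1)H$ and width $(m-1)w$, so Theorem 5.4 applies. The two-outcome lower bounds are the special case $g_b=0$ for $b\ge2$.

(d) The upper bound is Theorem 5.1. If the regret is at most $\varepsilon K/4$, a randomly chosen played policy is $\varepsilon$-optimal with probability at least $3/4$. Apply Proposition 6.3 with $\varepsilon$ a small constant times $\min\{1,(m^2wH^2/K)^{1/3}\}$. ∎

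## 7. Conclusion

When the consequences of outcomes are known, correct comparisons between their probabilities replace the size of an MDP by the width of the expert's order, up to logarithms. We determined the exploration that remains in the worst case, and gave polynomial-time algorithms that attain it. The form of the comparisons matters greatly at long horizons. For a fixed number of outcomes, at least three, the leading term grows as $H^2$ under first-order dominance and as $\sqrt H$ under hazard-rate dominance.

For two outcomes we determined the sample complexity but not the minimax regret. Our bounds also do not say how much exploration a particular task requires, which may be far less.
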